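\documentclass{article}
\usepackage[margin=1.5in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\Vm}{V_{\max}}

\title{A Short Convergence Proof For Q-Learning With Experience Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experience replay lets a learner update on stored transitions as well as on fresh ones. \citet{szlak2021} gave a finite-time guarantee for tabular Q-learning with uniform replay. We give a short, self-contained proof of their theorem. It consists of one maximal inequality, applied twice per state-action pair, and one scalar recursion. The resulting bound is explicit and stronger than the original: the power of the initial error drops from $2\log 3/(1-\gamma)$ to $1/(1-\gamma)$, and the replay schedule matters only through the time needed to collect enough samples. The same estimate also yields a rate in the asynchronous setting.
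\end{abstract}

\section{Introduction}
Q-learning is often run together with experience replay \citep{lin1992,mnih2015}: observed transitions are kept in a buffer, and some updates are made with transitions drawn from it. A replayed transition follows the empirical distribution of the buffer, so the update noise is no longer centered given the past. This is the obstacle to applying the usual convergence proofs.

\citet{szlak2021} gave a convergence rate for the tabular algorithm with a linear learning rate. Their analysis follows \citet{bertsekas1996} and \citet{evendar2003}. It divides time into epochs and, in each epoch, bounds the error by a deterministic process plus a noise process. The noise is measured at the current Q values, which themselves depend on the buffer. The argument takes seven lemmas, including an asymptotic convergence result and a concentration bound for random sample sizes, and uses union bounds over replay steps, iterations and epochs. We know of no other proof of their theorem. Other analyses of replay address different questions. \citet{szlak2021safety} prove asymptotic convergence under non-uniform sampling, \citet{agarwal2022} study reverse replay with a target network, and \citet{lim2024} bound the mean squared error of TD-learning with a finite buffer.

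In this work we measure the noise at the optimal Q values. Each stored transition then contributes a single number, which never changes, and the bias of a replay update is just the error of the sample mean of these numbers. One maximal inequality keeps this error small forever, once the buffer is large enough. The same inequality controls the randomness of the subsequent draws. What remains is a scalar recursion. The proof of the main theorem needs no epochs, no asymptotic argument and no union bound over time.

The ingredients are known, and our contribution is to combine them into a short proof with a better bound. We take the idea of measuring the noise at the optimum from \citet{wainwright2019}, the closest work in technique. He applies it to Q-learning with independent samples and rescaled linear or polynomial learning rates. \citet{peng2026} similarly uses fixed targets for asynchronous Q-learning without replay. Separating the bias of the buffer from the noise of sampling it appears in \citep{szlak2021,lim2024}. The maximal inequality is a standard line-crossing bound \citep{howard2020}, and time-uniform bounds for contractive stochastic approximation appear in \citep{chandak2022,chen2023}. Beyond the Bellman equation, the only facts we use without proof are Hoeffding's lemma and Ville's inequality, both stated in Appendix~\ref{app:maximal}.

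\section{Algorithm and setting}
\paragraph{Setting and notations}
Consider an MDP with finite state and action sets $S,A$ and discount factor $\gamma\in(0,1)$. We write $x=(s,a)$ for a state-action pair. Sampling the MDP at $x$ returns a transition $(r,s')$, a reward and a next state, whose law given the past depends only on $x$. Rewards satisfy $|r|\le\Rm$, where $\Rm>0$, and we put $\Vm=\Rm/(1-\gamma)$. The optimal Q values satisfy $\|Q^*\|_\infty\le\Vm$ and the Bellman equation
\begin{equation}\label{eq:bellman}
Q^*(x)=\E\Big[r+\gamma\max_{a'}Q^*(s',a')\Big],
\end{equation}
where $(r,s')$ is sampled at $x$. Logarithms are natural.

\paragraph{Algorithm}
The learner starts from any table $Q_0$ and repeats a cycle of $K\ge1$ online iterations followed by $M\ge0$ replay iterations. The index $t=1,2,\dots$ counts both kinds. Let $I_t(x)$ indicate that $x$ is updated at iteration $t$, and let $n_t(x)=\sum_{i\le t}I_i(x)$. An update of $x$ with the transition $(r,s')$ sets
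\begin{equation}\label{eq:update}
Q_t(x)=\Big(1-\frac1{n_t(x)}\Big)Q_{t-1}(x)+\frac1{n_t(x)}\Big(r+\gamma\max_{a'}Q_{t-1}(s',a')\Big).
\end{equation}
Pairs that are not updated keep their values. An online update samples its transition from the MDP and stores it permanently. A replay update draws its transition uniformly from the stored transitions of $x$.

In the \emph{synchronous} setting, each iteration updates every pair, so $n_t(x)=t$. In the \emph{asynchronous} setting, each iteration updates one pair. Online, this is the pair that the learner currently visits. In replay, the pair is drawn in proportion to its number of stored transitions, so that the transition is uniform over the whole buffer.

We denote the error by $e_t=\|Q_t-Q^*\|_\infty$. The number $B=\max(\|Q_0\|_\infty,\Vm)$ satisfies $\Rm+\gamma B\le B$, so \eqref{eq:update} preserves the bound $\|Q_t\|_\infty\le B$. Hence
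\begin{equation}\label{eq:bounded}
e_t\le D_0:=\Vm+\max(\|Q_0\|_\infty,\Vm)\qquad\text{for all }t.
\end{equation}

\section{Convergence rate of Q-learning with experience replay}
\paragraph{Convergence rate results}
Fix $\delta\in(0,1)$ and an accuracy $\epsilon\in(0,D_0)$. For larger $\epsilon$ there is nothing to prove, by \eqref{eq:bounded}. Define
\[
\kappa=\frac{2}{1-\gamma}\log\frac{D_0}{\epsilon},
\qquad
\Lambda=\frac{\Rm^2\log(4|S||A|/\delta)}{(1-\gamma)^4\epsilon^2}.
\]
The bounds of \citep{szlak2021} are expressed through the following covering condition.

\begin{assumption}\label{assum:cover}
For some $c\in(0,1)$, every block of $L=\lfloor|S||A|/c\rfloor$ consecutive iterations contains an online update of each pair.
\end{assumption}

\begin{theorem}\label{thm:main}
Consider synchronous Q-learning with experience replay. Let $m=\lceil32\Lambda\rceil$, and let $t_0=m+M\lfloor(m-1)/K\rfloor$ be the time of the $m$-th online iteration. With probability at least $1-\delta$,
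\begin{equation}\label{eq:main}
\|Q_t-Q^*\|_\infty\le\epsilon\qquad\text{for all }\ t\ge T:=2t_0\Big(\frac{2D_0}{\epsilon}-\gamma\Big)^{\frac1{1-\gamma}}.
\end{equation}
Under Assumption~\ref{assum:cover}, this $T$ satisfies
\begin{equation}\label{eq:original}
T\le6\cdot3^{\frac{2}{1-\gamma}\log\frac{D_0}{\epsilon}}
\left(1+\frac{32\,|S||A|\,\Rm^2\log(4|S||A|/\delta)}{c\,(1-\gamma)^4\epsilon^2}\right).
\end{equation}
\end{theorem}

Bound \eqref{eq:original} is Theorem~1 of \citep{szlak2021} with the constants made explicit. The additive $1$ corresponds to an additive constant that appears in their proof and is suppressed in their $\tilde\Omega$ notation. Bound \eqref{eq:main} is stronger. It has the power $1/(1-\gamma)$ of $D_0/\epsilon$ in place of $2\log3/(1-\gamma)$. It also needs no covering assumption, and since $t_0\le1+(m-1)\frac{M+K}{K}$, it has the factor $\frac{M+K}{K}$ in place of $\frac{|S||A|}{c}$.

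\begin{remark}\label{rem:sharp}
The linear learning rate is known to be slow even without replay \citep{evendar2003}. With one state, one action, zero reward and $Q_0>0$, every replay schedule gives
\[
Q_t=Q_0\prod_{i=1}^t\Big(1-\frac{1-\gamma}{i}\Big)
\ge\gamma Q_0\prod_{i=2}^t\Big(1-\frac1i\Big)^{1-\gamma}
=\gamma Q_0\,t^{-(1-\gamma)}.
\]
Here $\Rm$ may be taken arbitrarily small. Thus the power of $D_0$ in \eqref{eq:main} cannot be lowered, and some additive constant in \eqref{eq:original} is necessary.
\end{remark}

The estimate behind Theorem~\ref{thm:main} also applies when one pair is updated at a time.

\begin{corollary}\label{cor:async}
Consider asynchronous Q-learning with experience replay, under Assumption~\ref{assum:cover}. With probability at least $1-\delta$, $\|Q_t-Q^*\|_\infty\le\epsilon$ for all
\[
t\ge\Big(\frac{3|S||A|}{c}\Big)^{\lceil5\kappa/6\rceil}\cdot\frac{|S||A|}{c}\,\lceil1800\Lambda\rceil .
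\]
\end{corollary}

Corollary~1 of \citep{szlak2021} has the exponent $\kappa$ and is written without rounding. Our exponent is at most $\kappa$ whenever $\kappa\ge6$. For smaller $\kappa$ we claim their asynchronous bound only with the exponent rounded up to $\lceil\kappa\rceil$. In both proofs this exponent is a number of epochs.

\subsection{Proof sketches}
We state the two lemmas and explain their roles. The complete proofs are in the appendix.

\paragraph{Synchronous setting}
Multiplying \eqref{eq:update} by $n_t(x)$ makes the updates telescope. Replacing $Q_{t-1}$ by $Q^*$ inside the maximum costs at most $\gamma e_{t-1}$, whichever transition is used. This leads to the following estimate, which holds in both settings.

\begin{lemma}\label{lem:key}
Let $\eta>0$ and $m\ge2\Vm^2\eta^{-2}\log(4|S||A|/\delta)$. Let $t_0$ be a fixed time by which the buffer holds at least $m$ transitions of every pair. With probability at least $1-\delta$, for all pairs $x$ and all $t\ge u\ge t_0$,
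\begin{equation}\label{eq:key}
n_t(x)\,|Q_t(x)-Q^*(x)|\le n_u(x)\,e_u+\gamma\sum_{i=u+1}^{t}I_i(x)\,e_{i-1}+2\eta\,n_t(x).
\end{equation}
\end{lemma}

The last term in \eqref{eq:key} accounts for all the noise. It comes from applying the next lemma once to the transitions stored in the buffer, and once to the transitions used after time $t_0$.

\begin{lemma}\label{lem:maximal}
Let $(\F_t)_{t\ge0}$ be a filtration and $V,\eta,m>0$. For $t\ge1$, let $Y_t\in[-V,V]$ be $\F_t$-measurable and let $J_t\in\{0,1\}$ be $\F_{t-1}$-measurable. Put
\[
N_t=\sum_{i\le t}J_i,\qquad G_t=\sum_{i\le t}J_i\big(Y_i-\E[Y_i\mid\F_{i-1}]\big).
\]
With probability at least $1-2\exp(-m\eta^2/(2V^2))$, we have $|G_t|\le\eta\max(N_t,m)$ for all $t$.
\end{lemma}

In the synchronous setting, \eqref{eq:key} with $u=t_0$ bounds $e_t$ by an average of earlier errors. The excess of this bound over $\epsilon/2$ shrinks by a factor $1-(1-\gamma)/t$ at iteration $t$, which gives Theorem~\ref{thm:main}.

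\paragraph{Asynchronous setting}
Here different pairs have different update counts, and we use the epoch argument of \citep{evendar2003,szlak2021}. By \eqref{eq:key}, the error bound shrinks by a fixed factor whenever all the counts have tripled. Since \eqref{eq:key} holds for all $u$ and $t$ on a single event, no further probabilistic estimate is needed.

\section{Discussion}
The proof asks only that the buffer estimate one expectation per pair, the one in \eqref{eq:bellman}. In particular, \eqref{eq:main} uses the replay schedule only through $t_0$. It holds for any fixed interleaving of online and replay iterations that starts online, with $t_0$ the time of the $m$-th online iteration. This includes a schedule that never samples the MDP again after $t_0$. For a prescribed accuracy, therefore, the synchronous algorithm need not maintain any ratio between online and replay iterations.

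Like the original theorem, our result concerns an unbounded buffer and a linear learning rate, for which Remark~\ref{rem:sharp} shows that exponential dependence on $1/(1-\gamma)$ is unavoidable. We have not revisited the separate result of \citep{szlak2021} on environments with rare experiences.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Write $\beta=1-\gamma$. Lemma~\ref{lem:key} applies with $\eta=\beta\epsilon/4$, because $m\ge32\Lambda$. On its event, take $u=t_0$ in \eqref{eq:key}, use $n_t(x)=t$ and \eqref{eq:bounded}, and maximize over $x$. For all $t\ge t_0$ this gives
\[
e_t\le U_t:=\frac1t\Big(t_0D_0+\gamma\sum_{i=t_0}^{t-1}e_i\Big)+\frac{\beta\epsilon}{2}.
\]
Therefore $(t+1)U_{t+1}=tU_t+\gamma e_t+\beta\epsilon/2\le(t+\gamma)U_t+\beta\epsilon/2$, or equivalently
\[
U_{t+1}-\frac\epsilon2\le\Big(1-\frac{\beta}{t+1}\Big)\Big(U_t-\frac\epsilon2\Big).
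\]
We have $U_{t_0}-\epsilon/2=D_0-\gamma\epsilon/2>0$ and $\sum_{i=t_0+1}^t\frac1i\ge\log\frac{t+1}{t_0+1}\ge\log\frac{t}{2t_0}$. Iterating, and using $1-y\le\exp(-y)$, we obtain
\[
e_t\le\frac\epsilon2+\Big(D_0-\frac{\gamma\epsilon}{2}\Big)\Big(\frac{2t_0}{t}\Big)^{\beta}.
\]
The right side is at most $\epsilon$ for $t\ge T$, which proves \eqref{eq:main}.

For \eqref{eq:original}, put $z=D_0/\epsilon>1$. Then $2z-\gamma\le z^2+\beta\le z^2\exp(\beta)$, so $T\le2t_0\exp(1+\kappa)\le6t_03^\kappa$. The first iteration is online, and under Assumption~\ref{assum:cover} consecutive online iterations are at most $L$ apart. Hence $t_0\le1+L(m-1)\le1+32\Lambda|S||A|/c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
Let $\F_{t-1}$ contain the history before iteration $t$ and the choice of the pairs updated at iteration $t$, but not the transitions used for these updates. Fix $x$ and omit it from $I_t$ and $n_t$. If iteration $t$ updates $x$ with $(r,s')$, set
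\[
Y_t=r+\gamma\max_{a'}Q^*(s',a'),
\]
and otherwise set $Y_t=0$. Then $|Y_t|\le\Rm+\gamma\Vm=\Vm$. Put $\mu_t=\E[Y_t\mid\F_{t-1}]$. We apply Lemma~\ref{lem:maximal} twice, with $V=\Vm$. Each application fails with probability at most $\delta/(2|S||A|)$, so with probability at least $1-\delta$ both conclusions hold for every $x$.

First let $J_t$ indicate an online update of $x$. At such an update $\mu_t=Q^*(x)$, by \eqref{eq:bellman}. Lemma~\ref{lem:maximal} thus says that whenever the buffer holds at least $m$ transitions of $x$, the average of their $Y$ values is within $\eta$ of $Q^*(x)$. At a replay update of $x$, this average is exactly $\mu_t$. Hence $|\mu_t-Q^*(x)|\le\eta$ at every update of $x$ after $t_0$, of either kind.

Next let $J_t=I_t\mathbf 1\{t>t_0\}$. For $t\ge t_0$ we have $\max(N_t,m)\le n_t$, so Lemma~\ref{lem:maximal} gives $|G_t|\le\eta n_t$. For $t\ge u\ge t_0$, the two conclusions together give
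\begin{equation}\label{eq:noise}
\Big|\sum_{i=u+1}^tI_i\big(Y_i-Q^*(x)\big)\Big|\le|G_t|+|G_u|+\eta(n_t-n_u)\le2\eta n_t .
\end{equation}

Finally, let $\Delta_i=Q_i(x)-Q^*(x)$. If iteration $i$ updates $x$ with $(r,s')$, then \eqref{eq:update} reads
\[
n_i\Delta_i-n_{i-1}\Delta_{i-1}=r+\gamma\max_{a'}Q_{i-1}(s',a')-Q^*(x).
\]
The right side differs from $Y_i-Q^*(x)$ by at most $\gamma e_{i-1}$. At all other iterations the left side is zero. Summing over $u<i\le t$ and using \eqref{eq:noise} gives \eqref{eq:key}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:maximal}}\label{app:maximal}
Hoeffding's lemma \citep{hoeffding1963} states that $\E\exp(\lambda(Y-\E Y))\le\exp(\lambda^2V^2/2)$ for every random variable $Y\in[-V,V]$ and every real $\lambda$. Ville's inequality \citep{ville1939} states that a nonnegative supermartingale with $Z_0=1$ satisfies $\Pr(\exists t:Z_t\ge b)\le1/b$ for every $b>0$.

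\begin{proof}
For each of $\lambda=\pm\eta/V^2$, Hoeffding's lemma, applied conditionally, shows that $Z_t=\exp(\lambda G_t-\eta^2N_t/(2V^2))$ is a supermartingale with $Z_0=1$. If $|G_t|>\eta\max(N_t,m)$ for some $t$, then $|G_t|>\eta(N_t+m)/2$, so one of these two processes exceeds $\exp(m\eta^2/(2V^2))$. Applying Ville's inequality to each gives the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:async}}
\begin{proof}
Write $\beta=1-\gamma$. By Assumption~\ref{assum:cover}, Lemma~\ref{lem:key} applies with $\eta=\beta\epsilon/30$, $m=\lceil1800\Lambda\rceil$ and $t_0=Lm$. Work on its event, and put
\[
t_k=(3L)^kt_0,\qquad D_k=\max\big(\epsilon,\;D_0\exp(-3\beta k/5)\big).
\]
We show by induction that $e_t\le D_k$ for all $t\ge t_k$. The case $k=0$ is \eqref{eq:bounded}. Assume the claim for $k$, and let $t\ge t_{k+1}$. Every pair satisfies $n_t(x)\ge\lfloor t/L\rfloor\ge3t_k\ge3n_{t_k}(x)$, so $\rho=n_{t_k}(x)/n_t(x)\le1/3$. By \eqref{eq:key} with $u=t_k$, and since $\epsilon\le D_k$,
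\[
|Q_t(x)-Q^*(x)|\le\rho D_k+\gamma(1-\rho)D_k+\frac{\beta\epsilon}{15}\le\Big(1-\frac{3\beta}{5}\Big)D_k\le D_{k+1}.
\]
This completes the induction. For $k=\lceil5\kappa/6\rceil$ we have $D_k=\epsilon$, and $t_k$ is at most the stated time because $L\le|S||A|/c$.
\end{proof}

\end{document}
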